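# How Many Directions Does It Take to Beat the Adaptive Bandit?

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling schemes analyzed by Abernethy and Rakhlin for bandit linear optimization draw each move from $n$ lines through a point, where $n$ is the dimension of the decision set. We determine what this economy costs against an adaptive adversary. Suppose that the player may use $n+s$ such lines, chosen anew in every round. Over polytopes with polynomially many vertices, and for horizons $T\ge n^7$, the worst-case regret is, up to logarithmic factors in $n$ and $T$,

$$\sqrt{nT}+\min\Big\{\frac{n}{\sqrt{s+1}},\;n^{2/3}\Big\}\sqrt T .$$

Thus $n$ lines cost $n^{2/3}\sqrt T$, the next $n^{2/3}$ lines bring essentially no improvement, and $2n$ points recover the unrestricted rate. The lower bound holds on one polytope with at most $2n$ vertices, whatever estimates, biases and regularizer the player uses. The upper bound holds with high probability on every polytope, through an algorithm for which we do not claim efficiency.

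## 1 Introduction

A bandit algorithm learns a linear loss by randomizing around the point it would like to play. Abernethy and Rakhlin [2] showed how to obtain high-probability regret bounds from a sampling scheme with well-controlled variance. Their schemes are very small. On the simplex they use the vertices, and on the sphere they use the endpoints of $n$ orthogonal diameters. For general sets they conjectured [2, Section 5.4] that two patterns should usually suffice: $n$ points near a flat boundary, and $2n$ points near a curved one. We ask how good a regret bound can be obtained from schemes of this size.

Earlier results can be sorted by (a) the size of the scheme, (b) the dependence of the regret on $n$, and (c) the power of the adversary. Below, $N$ is the number of vertices and $\delta$ is the failure probability.

- Awerbuch and Kleinberg [6] explore with a basis, the barycentric spanner. Its variance guarantee is a factor $n$ worse than that of an optimal design. Hazan and Karnin [14] remove this factor with $O(n)$ exploration points. These bounds on size concern only the exploration part of the sampling distribution.
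- Abernethy, Hazan and Rakhlin [1] sample from the $n$ axes of an ellipsoid. They obtain expected regret $\tilde O(n^{3/2}\sqrt T)$ against oblivious adversaries.
- Auer et al. [3], on the simplex, and Abernethy and Rakhlin [2], also on the sphere, obtain high-probability bounds with $n$ axes against adaptive adversaries. Mayo [16] reaches $\tilde O(\sqrt{nT})$ on the sphere with a continuous scheme.
- Zimmert and Lattimore [19] obtain $O(\sqrt{nT\log(N/\delta)})$ against adaptive adversaries by sampling from all $N$ vertices. Bacchiocchi, Cesari and Colomboni [7] show that this rate cannot be improved in general.
- We show that $2n$ points suffice for the rate of [19], and that $n$ axes can miss it by a factor $\tilde\Omega(n^{1/6})$. We determine the trade-off in between up to logarithms. We know of no earlier regret lower bound of this kind.

The closest geometric work concerns the Banach–Mazur distance to the cross-polytope, which also measures the quality of the best basis inside a body. Lower bounds for it use the random polytopes of Gluskin [12], as developed by Szarek [17], Tikhomirov [18] and Friedland [10]. The last of these reaches the exponent $5/8$, against an upper exponent of $2/3$ (see [10, 11]). We follow their general plan of discretizing coefficients and taking a union bound. Our problem has further constraints: the body is not symmetric, the mean of the scheme matters, and the player can change the scheme in reaction to the adversary.

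Section 2 defines the model and recalls two tools. Section 3 states the results and outlines the argument. Section 4 describes the hard polytope and the player, and Section 5 contains the proofs.

## 2 Sampling Schemes

### 2.1 The game

Let $\mathcal K$ be a polytope of dimension $n\ge2$ with $N$ vertices. In each round $t=1,\dots,T$:

- The player determines a distribution $p_t$ on $\mathcal K$ from the *transcript* $(y_\tau,f_\tau(y_\tau))_{\tau<t}$.
- The adversary, who knows the past and hence $p_t$, chooses an affine function $f_t:\mathcal K\to[-1,1]$. It may use private randomness.
- The player draws $y_t\sim p_t$ and observes $f_t(y_t)$.

The regret is $R_T=\max_{u\in\mathcal K}\sum_t\big(f_t(y_t)-f_t(u)\big)$. Our hard polytope lies, like the simplex, in a hyperplane that misses the origin, so its affine losses are linear.

**Definition 2.1.** A distribution has *$m$ axes* if it is supported on at most $m$ lines through a common point of $\mathcal K$. A player has $m$ axes if every $p_t$ does.

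A distribution with $m+1$ atoms has $m$ axes. The schemes in Sections 5.1–5.3 of [2] have as many axes as the set has dimensions. Since $p_t$ is the full conditional law of $y_t$, a player who first picks a basis at random must count all the axes it might have picked.

We write $\Sigma_p$ for the covariance of $p$, $M_p=\mathbb E_p\,yy^\top$ for its second moment, and $x_t$ for the mean of $p_t$. The letters $c,C$ denote positive absolute constants, and $H_m=\sum_{i\le m}1/i$.

### 2.2 Removing atoms

We use the following case of a theorem of Lau, Wang and Zhou [15, Theorem 1.2].

**Theorem 2.1.** *Let $A_1,\dots,A_m$ be positive semidefinite $n\times n$ matrices with sum $I$. Let $\mathcal H\subseteq\mathbb R^m$ be a subspace of codimension at most $n+1$. There is $\sigma\in\mathbb R^m_{\ge0}$ with at most $Cn$ nonzero entries such that $\sigma-\mathbf 1\in\mathcal H$ and $\|\sum_i\sigma_iA_i-I\|\le1/2$.*

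**Lemma 2.1.** *Let $q$ be a finitely supported distribution on $\mathbb R^n$ with invertible covariance. Some distribution $w$ on at most $Cn$ of its atoms has the same mean and satisfies $\Sigma_w\succeq\Sigma_q/2$.*

*Proof.* Normalize $q$ to have mean $0$ and covariance $I$. Apply Theorem 2.1 with $A_i=q_iu_iu_i^\top$ and $\mathcal H=\{h:\sum h_iq_i=0,\ \sum h_iq_iu_i=0\}$. ∎

The second tool is greedy deletion, as in [4].

**Lemma 2.2.** *Let $p$ be a distribution on $\mathcal K\subset\mathbb R^n$ with $m\ge n+s+1$ atoms and invertible covariance. Some $p'$ on $\mathcal K$ with at most $n+s+1$ atoms has the same mean and satisfies*

$$\operatorname{tr}\Sigma_{p'}^{-1}\le\frac{m-n+1}{s+1}\operatorname{tr}\Sigma_p^{-1}.$$

*Proof.* Write $\Sigma=\Sigma_p=\sum_ib_ib_i^\top$, with one term per atom. Deleting term $i$ increases $\operatorname{tr}\Sigma^{-1}$ by $b_i^\top\Sigma^{-2}b_i/(1-b_i^\top\Sigma^{-1}b_i)$. The numerators sum to $\operatorname{tr}\Sigma^{-1}$. The denominators are nonnegative and sum to $m-n$. So some deletion multiplies the trace by at most $(m-n+1)/(m-n)$. Repeat until $n+s$ terms remain, and merge the deleted atoms into their barycenter. ∎

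## 3 Regret Bounds

For an integer $s\ge0$, put

$$V=V(n,s)=n+\min\Big\{\frac{n^2}{s+1},\;n^{4/3}\Big\}.$$

Our main result is the following lower bound.

**Theorem 3.1.** *For every sufficiently large $n$ there is an $n$-dimensional polytope with at most $2n$ vertices on which the following hold, for every $s\ge0$ and every player with $n+s$ axes.*

*(a) If $T\ge n^7$, some adaptive adversary forces*
$$\mathbb ER_T\ge c\sqrt{VT}/\log^5n.$$

*(b) If $\delta\le n^{-6}$ and $T\ge n^7\log(1/\delta)$, some adaptive adversary forces, with probability at least $\delta$,*
$$R_T\ge c\sqrt{VT\log(1/\delta)}/\log^3n.$$

It is matched by a player that uses only $n+s+1$ points.

**Theorem 3.2.** *For every polytope of dimension $n\ge2$ with $N$ vertices, and all $s\ge0$, $T\ge1$ and $\delta\in(0,1)$, there is a player whose distributions have at most $n+s+1$ atoms and which satisfies*

$$R_T\le C\sqrt{\bar V\,T\log(N/\delta)},\qquad \bar V=\min\Big\{n+\frac{n^2}{s+1},\;n^{4/3}\log^6(nT)\Big\},$$

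*with probability at least $1-\delta$ against every adaptive adversary.*

For polynomially many vertices and $T\ge n^7$, the worst-case rates are therefore as follows, up to logarithms.

| Number of axes | Regret |
|---|---|
| from $n$ to $n+n^{2/3}$ | $n^{2/3}\sqrt T$ |
| $n+s$, with $n^{2/3}\le s\le n$ | $n\sqrt{T/s}$ |
| at least $2n$ | $\sqrt{nT}$ |

**Remark 3.1.** Fewer than $n$ axes give linear regret. In that case some affine $h_t$ with $\max_{\mathcal K}|h_t|=1$ vanishes on the support of $p_t$. The adversary draws a uniform vertex $u$ and plays $f_t=-\operatorname{sign}(h_t(u))h_t$. The player sees only zeros, so $\mathbb ER_T\ge T/N$.

**Remark 3.2.** The two sizes proposed in [2] behave differently as $n$ grows. On polytopes, $2n$ freely placed points always give $O(\sqrt{nT\log(N/\delta)})$. This rate can be out of reach with $n+1$ points, or with $2n$ points paired along $n$ axes, although the boundary is piecewise flat. Our theorems do not decide whether $n$ axes attain the general rate $\tilde O(n\sqrt T)$ on all convex bodies.

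**Remark 3.3.** With $Cn$ points, the linear upper bound on the variance sought in [2, condition (D)] exists at every interior point $x$ of every convex body. This follows from the classical Kiefer–Wolfowitz argument. Let $q$ maximize $\det\Sigma_q$ among distributions with mean $x$; we may take it finitely supported. Optimality gives $\operatorname{tr}(\Sigma_q^{-1}\Sigma_{q'})\le n$ for every $q'$ with mean $x$. So the concave envelope of $(u-x)^\top\Sigma_q^{-1}(u-x)$ is at most $n$ at $x$, and this function has an affine majorant $g$ with $g(x)\le n$. Lemma 2.1 reduces the support at the cost of doubling $g$.

### 3.1 A Proof Sketch

A scheme $p$ with mean $x$ estimates $f(u)-f(x)$ with variance at most $(u-x)^\top\Sigma_p^{-1}(u-x)$. The quantity $V$ is the smallest average variance that can be guaranteed.

The exponent $4/3$ comes from a balance. One can choose $n-k$ vertices that cover all but $k$ directions with variance $n^2/k$. The remaining directions can be covered by interior points. These can be aimed accurately, but they are close to $x$ and cost $k^2$. The sum is smallest at $k=n^{2/3}$.

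For the lower bound we use a random polytope. A scheme with fixed barycentric coefficients produces a nearly square Gaussian matrix. For $\tau\ll n^2/(s+1)$, it has variance below $\tau$ with probability at most $\exp(-cn^4/\tau^2)$. There are about $n^2$ coefficients, too many for a union bound. The main step shows that a scheme of variance $\tau$ can be rounded, *without adding atoms*, to one of variance $2\tau$ with only $\tilde O(\tau)$ nonzero coefficients. The union bound then succeeds while $\tau\ll n^4/\tau^2$.

The rounding needs an average that gives extra weight to vertices the player uses heavily. We build the polytope so that this usage can be read from $x_t$. The adversary charges the player for shifting it around, which forces some vertex to accumulate large variance. It then guesses such a vertex online and hides an advantage there.

## 4 Constructions

### 4.1 A hard polytope

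Let $b=\lfloor(n+1)/3\rfloor$ and $a=n+1-b\ge2b$. Let $G$ be a $b\times a$ standard Gaussian matrix with columns $g_j$. Define $\mathcal K\subset\mathbb R^{n+1}$ as the convex hull of the $N=2a$ points $(e_j,\pm g_j)$, which are the columns of

$$U=\begin{pmatrix}I&I\\G&-G\end{pmatrix}.$$

This is a Lawrence-type lifting of a Gluskin polytope.

The smallest singular value of $G$ is at least $\sqrt a-\sqrt b-z$ with probability at least $1-e^{-z^2/2}$ [9]. Hence, with probability $1-e^{-cn}$,

$$GG^\top\succeq\tfrac a{16}I, \tag{1}$$

and then $\mathcal K$ has dimension $n$.

For a vertex $u=(e_j,\pm g_j)$, write $j(u)=j$. The first $a$ coordinates of any $y\in\mathcal K$ form a probability vector. In any representation of $y$ as a convex combination of vertices, the coefficient of $u$ is at most $y[j(u)]$. For a distribution $p$ with mean $x$, define

$$\pi_u=x[j(u)]+1/a,\qquad\text{so that}\quad\sum_u\pi_u=4.$$

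**Proposition 4.1.** *There is an absolute constant $c_0>0$ such that, for large $n$, some $G$ satisfies (1) and has the following property. For every $s\ge0$ and every $p$ with $n+s$ axes and invertible $M_p$,*

$$\sum_u\pi_u\,u^\top M_p^{-1}u\;\ge\;V_0:=\frac{c_0V(n,s)}{\log n}.$$

### 4.2 A player with few points

Now let $\mathcal K$ be any polytope, with its affine hull identified with $\mathbb R^n$.

**Proposition 4.2.** *Let $q$ be a finitely supported distribution on $\mathcal K$ with mean $x$ and invertible covariance. Suppose that $(u-x)^\top\Sigma_q^{-1}(u-x)\le H$ on its support. Then some $p$ on $\mathcal K$ with at most $n+s+1$ atoms has mean $x$ and satisfies*

$$\operatorname{tr}(\Sigma_p^{-1}\Sigma_q)\le C\min\Big\{n+\frac{n^2}{s+1},\;n^{4/3}\log^6(nH)\Big\}.$$

The player runs exponential weights with a variance bonus, as in [3, 8, 19], and compresses its distribution before sampling. Let $\nu$ be uniform on the vertices of a simplex of maximal volume in $\mathcal K$. Put $\gamma=1/(2T)$, fix $\eta\le1/2$, and start with $w_1(u)=1/N$ at each vertex.

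- **Sampling of $y_t$.** Let $q_t\propto w_t$. Apply Proposition 4.2 to $(1-\gamma)q_t+\gamma\nu$ to obtain $p_t$, and draw $y_t\sim p_t$.
- **Estimates.** Put $z_t(u)=\eta f_t(y_t)\,(u-x_t)^\top\Sigma_{p_t}^{-1}(y_t-x_t)$. Let $\bar z_t(u)$ be this number clipped to $[-1,1]$.
- **Bias.** Put $b_t(u)=\min\{1,\ \eta^2(u-x_t)^\top\Sigma_{p_t}^{-1}(u-x_t)\}$.
- **Update.** Put $w_{t+1}(u)=w_t(u)\exp\big(-\bar z_t(u)+3b_t(u)\big)$.

## 5 Proofs

Auxiliary notation is local to each subsection.

### 5.1 The variance lower bound

We begin with the rounding lemma. It is a version of Maurey's empirical method, with one linear constraint per column that makes the inverse matrix depend linearly on the error. For a matrix $Y$, put $\Psi(Y)=\sum_u\pi_u\|Yu\|^2$.

**Lemma 5.1.** *Let $A$ have columns $\lambda_0,\sqrt{\omega_1}\lambda_1,\dots,\sqrt{\omega_m}\lambda_m$. Here the $\lambda_i\in\mathbb R^N$ are probability vectors, and $\sum_{i\ge1}\omega_i\lambda_i\le\pi$ coordinatewise. Suppose that $UA$ has a right inverse $Y$ with $\Psi(Y)\le\tau$. Then $\lambda_1,\dots,\lambda_m$ can be replaced by probability vectors with at most $2m+4\tau H_m^2$ nonzero entries in total, so that the new matrix $UA$ has a right inverse with $\Psi\le2\tau$.*

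*Proof.* We round one column at a time. Suppose that $k$ columns remain. Let $Y$ be the current right inverse, with rows $Y_i$, and let $\Psi=\Psi(Y)$. For a remaining column, put

$$\rho_i=\sum_u\pi_u(Y_iu)^2,\qquad \sigma_i=\omega_i\sum_u\lambda_i[u]\,\|Yu\|^2 .$$

Each of these two families sums to at most $\Psi$. By Cauchy–Schwarz, some remaining $i$ has $\rho_i\sigma_i\le\Psi^2/k^2$.

The probability vectors $\lambda$ with $Y_iU\lambda=Y_iU\lambda_i$ form a polytope whose vertices have at most two nonzero entries. Write $\lambda_i$ as the mean of a random vertex of this polytope. Let $\lambda'$ be the average of $r=\lceil2\tau H_m/k\rceil$ independent copies of that vertex.

Replacing $\lambda_i$ by $\lambda'$ changes $B=UA$ to $B+\zeta e_i^\top$, where $\zeta=\sqrt{\omega_i}\,U(\lambda'-\lambda_i)$. We have

$$\mathbb E\zeta=0,\qquad Y_i\zeta=0,\qquad\mathbb E\|Y\zeta\|^2\le\sigma_i/r,$$

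the last by independence and convexity of the squared norm. The matrix $Y'=Y-(Y\zeta)Y_i$ is a right inverse of the new matrix, because

$$(B+\zeta e_i^\top)Y'=I-\zeta Y_i+\zeta Y_i-\zeta(Y_i\zeta)Y_i=I.$$

Moreover,

$$\mathbb E\Psi(Y')=\Psi+\rho_i\,\mathbb E\|Y\zeta\|^2\le\Psi+\frac{\Psi^2}{k^2r}.$$

Choose an outcome no worse than the mean. For it,

$$\frac1{\Psi(Y')}\ge\frac1\Psi-\frac1{k^2r}\ge\frac1\Psi-\frac1{2\tau H_mk}.$$

Over $k=m,\dots,1$, the reciprocal falls by at most $1/(2\tau)$. The number of nonzero entries is at most $\sum_k2\lceil2\tau H_m/k\rceil\le2m+4\tau H_m^2$. ∎

**Proof of Proposition 4.1.** By convexity,

$$\sum_u\pi_uu^\top M_p^{-1}u\ge\mathbb E_p\,y^\top M_p^{-1}y=n+1.$$

So we only need to treat those $s$ for which $V_0>n+1$. Fix such an $s$, and put $\tau=10V_0$ and $m=n+s$. Taking $c_0\le1/2$, we have $V>2n$, and therefore

$$s<n,\qquad n\le\tau\le\frac{20c_0n^{4/3}}{\log n},\qquad s\tau\le20c_0n^2. \tag{2}$$

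Suppose that (1) holds and that some $p$ violates the proposition.

*Step 1: from axes to points.* Let $z$ be the common point of the axes. Each axis meets $\mathcal K$ in a segment. Split the mass of every point between $z$ and the endpoint on its side, preserving the mean. This can only increase the second moment.

On axis $i$, select the endpoint for which mass times squared distance to $z$ is larger. Call it $y_i$, and call its mass $\omega_i$. Then

$$M_p\preceq2zz^\top+4\sum_i\omega_i(y_i-z)(y_i-z)^\top\preceq10\Big(zz^\top+\sum_i\omega_iy_iy_i^\top\Big).$$

Write $z=U\lambda_0$ and $y_i=U\lambda_i$ with probability vectors $\lambda_i$, and form $A$ as in Lemma 5.1. Unused axes receive $\omega_i=0$. We have

$$\sum_{i\ge1}\omega_i\lambda_i[u]\le\sum_{i\ge1}\omega_iy_i[j(u)]\le x[j(u)]\le\pi_u.$$

Since $M_p\preceq10\,UAA^\top U^\top$, the pseudoinverse of $UA$ is a right inverse with $\Psi\le\tau$.

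*Step 2: discretization.* Apply Lemma 5.1. The resulting $A$ has entries in $[0,1]$, at most $C\tau\log^2n$ of them nonzero, and $\|A\|_F^2\le2$. Since $\pi_u\ge1/a$, the new right inverse satisfies $\|YU\|_F^2\le2a\tau\le n^{7/3}$.

Round the entries of $A$ down to multiples of $n^{-3}$, obtaining $\hat A=A-E$. There are at most $4n^2$ entries, so $\|E\|\le2n^{-2}$ and $\|YUE\|\le1/2$. Since $U\hat A=UA(I-YUE)$, the matrix $\hat Y=(I-YUE)^{-1}Y$ is a right inverse of $U\hat A$. Thus $M=U\hat A\hat A^\top U^\top$ is invertible, and

$$\operatorname{tr}(M^{-1}UU^\top)\le\|\hat YU\|_F^2\le8a\tau.$$

Now $UU^\top=2\operatorname{diag}(I,GG^\top)$. By (1), the lower right $b\times b$ block of $M^{-1}$ satisfies

$$\operatorname{tr}\,[M^{-1}]_{22}\le64\tau. \tag{3}$$

The matrix $\hat A$ belongs to a family of at most $\exp(C\tau\log^3n)$ nonnegative matrices with $\|\hat A\|_F^2\le2$. This family does not depend on $G$.

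*Step 3: a fixed matrix.* Fix $\hat A$ in the family, and let $A^+,A^-$ be its upper and lower halves. The two row blocks of $U\hat A$ are $A^++A^-$ and $G(A^+-A^-)$. For $M$ to be invertible, the kernel of $A^++A^-$ must have dimension $m+1-a=b+s$. Let the columns of $P$ be an orthonormal basis of this kernel, and put $W=(A^+-A^-)P$. Then $\|W\|_F^2\le2$, and the Schur complement formula gives

$$[M^{-1}]_{22}=X^{-1},\qquad X=GWW^\top G^\top.$$

By rotation invariance, $X$ has the law of $\sum_{l\le b+s}\sigma_l^2h_lh_l^\top$. Here the $h_l$ are independent standard Gaussian vectors in $\mathbb R^b$, the $\sigma_l^2$ are nonincreasing, and $\sum\sigma_l^2\le2$.

Let $d=\lfloor b/2\rfloor$, and compress $X$ to the orthogonal complement of $h_1,\dots,h_{b-d}$. For $l>b-d$ we have $\sigma_l^2\le4/b$. So the compression is at most $(4/b)S$, where $S$ is a $d\times d$ Wishart matrix with $d+s$ degrees of freedom. The inverse of a compression is at most the compression of the inverse. Hence (3) implies

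$$\operatorname{tr}S^{-1}\le\theta:=256\tau/b.$$

By (2), $\theta\ge1$, and $s\theta\le d/2$ if $c_0$ is small. Lemma A.1 bounds the probability of (3) by $\exp(-cn^4/\tau^2)$.

*Step 4: the union bound.* By (2), $n^4/\tau^2\ge(20c_0)^{-3}\tau\log^3n$. The constants $c,C$ in Steps 2 and 3 do not depend on $c_0$. For small $c_0$, the probability that any member of the family satisfies (3) is therefore at most $e^{-n}$. A union bound over $s<n$ and the failure of (1) completes the proof. ∎

### 5.2 From variance to regret

Fix the polytope of Proposition 4.1, and assume throughout that $n$ is large. For $p$ with mean $x$ and a vertex $u$, define

$$\bar M=M_p+n^{-3}UU^\top,\qquad h_{p,u}(y)=(u-x)^\top\bar M^{-1}(y-x),\qquad v_p(u)=h_{p,u}(u).$$

**Lemma 5.2.** *We have $|h_{p,u}|\le4n^3$ on $\mathcal K$, $\mathbb E_ph_{p,u}=0$, and $\mathbb E_ph_{p,u}^2\le v_p(u)$. If $p$ has $n+s$ axes, then $\sum_u\pi_uv_p(u)\ge V_0/8$.*

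*Proof.* Every vertex, and hence every $y\in\mathcal K$, satisfies $y^\top\bar M^{-1}y\le n^3$. This gives the first claim. The second is immediate, and the third follows from $\Sigma_p\preceq\bar M$.

For the last claim, put $Q=\sum_u\pi_uu^\top\bar M^{-1}u$. If $M_p\succeq n^{-3}UU^\top$, then $\bar M\preceq2M_p$, and Proposition 4.1 gives $Q\ge V_0/2$. Otherwise $\operatorname{tr}(\bar M^{-1}UU^\top)\ge n^3/2$, and $\pi_u\ge1/n$ gives $Q\ge n^2/2\ge V_0/2$.

Finally, $x^\top\bar M^{-1}x\le1$, so $u^\top\bar M^{-1}u\le2v_p(u)+2$. Hence $\sum_u\pi_uv_p(u)\ge V_0/4-4\ge V_0/8$. ∎

**Proof of Theorem 3.1.** Let $\ell=\lceil\log_2N\rceil$. Take $\kappa=1/(5\ell)$ for part (a), and $\kappa^2=\log(1/\delta)/(12\ell)$ for part (b). Define

$$\Delta=\frac{V_0T}{128\ell^4},\qquad \varepsilon=\frac\kappa{\sqrt\Delta},\qquad\Gamma=\frac{\varepsilon\Delta}3,\qquad r=\lceil\Gamma/\ell^3\rceil .$$

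In both cases $T\le\Delta\le n^2T$, $\kappa\ge1/(5\ell)$ and $T\ge n^7\max\{1,\kappa^2\}$. It follows that

$$\Delta\ge8n^3,\qquad\varepsilon\le\frac1{8n^3},\qquad r\le\frac{2\Gamma}{\ell^3},\qquad ar\ell\le\frac T2. \tag{4}$$

*The reference adversary.* Keep thresholds $\beta_1,\dots,\beta_a$, all initially $1/a$. There are two kinds of rounds.

- If $x_t[j]>\beta_j$ for some $j\le a$, *charge* the first such $j$ by playing $f_t(y)=y[j]$. Double $\beta_j$ after every $r$ charges of $j$.
- Otherwise the round is *quiet*. Play the constant loss $\xi_t$, where the $\xi_t$ are independent and uniform on $[-1,1]$.

Each $j$ is charged at most $r\ell$ times. By (4), at least $T/2$ rounds are quiet. Let $\beta$ be the sum of the final thresholds. Summing over the completed doublings gives

$$\sum_{t\text{ charged}}f_t(x_t)\ge r(\beta-1). \tag{5}$$

Let $S_t(u)$ be the sum of $v_{p_\tau}(u)$ over the quiet rounds $\tau\le t$. In a quiet round, $\pi_u$ is at most twice the final threshold of $j(u)$. These upper bounds sum to $4\beta$, so Lemma 5.2 gives

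$$\max_uS_T(u)\ge\frac{V_0T}{64\beta}. \tag{6}$$

*Choosing a target.* The player may decide late in the game which vertex to neglect, so the adversary must choose online. The device we use is in the spirit of [5].

Draw $I$ uniformly from $\{0,\dots,\ell-1\}$. Independently draw $J\in\{1,\dots,N\}$ with $\Pr(J=j)=1/(jH_N)$. The target $u^*$ is the $J$-th vertex for which $S_t(u)$ reaches $I\Delta$, if there is one. Ties are broken by a fixed order.

An *attack round* is a quiet round $t$, after the target has been determined, with $S_{t-1}(u^*)<(I+1)\Delta$. Let $D$ be the sum of $v_{p_t}(u^*)$ over attack rounds. Each increment is at most $4n^3\le\Delta/2$. Hence $D\le2\Delta$ always, and $D\ge\Delta/2$ if the target reaches $(I+1)\Delta$. Put

$$\mathcal E=\{\beta>2\ell^3\}\cup\{D\ge\Delta/2\}.$$

All these objects are functions of $I$, $J$ and the transcript. Let $P_0$ be the joint law of these three under the reference adversary, which ignores $I$ and $J$. We claim that

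$$P_0(\mathcal E)\ge\frac1{2\ell}. \tag{7}$$

To see this, fix a transcript with $\beta\le2\ell^3$. Let $N_i$ be the number of vertices with $S_T(u)\ge i\Delta$. Then $N_0=N$, and $N_\ell\ge1$ by (6). Given $I=i$, the target reaches the next level with probability at least $N_{i+1}/(N_iH_N)$. By the arithmetic–geometric mean inequality, the average over $i$ is at least $N^{-1/\ell}/H_N\ge1/(2\ell)$.

*The actual adversary.* It behaves like the reference adversary, except that in attack rounds it plays

$$f_t(y)=\xi_t-\varepsilon(1-\xi_t^2)\,h_{p_t,u^*}(y).$$

This shape of bounded noise is also used in [7]. Let $P_1$ be the resulting law.

Fix $y$, and let $\alpha=2\varepsilon h_{p_t,u^*}(y)$, so that $|\alpha|\le1$. The map $\xi_t\mapsto f_t(y)$ is an increasing bijection of $[-1,1]$ with derivative $1+\alpha\xi_t$. In particular, the loss is admissible. The relative entropy of the uniform law with respect to the law of $f_t(y)$ is

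$$\frac12\int_{-1}^1(1+\alpha\xi)\log(1+\alpha\xi)\,d\xi\le\frac{\alpha^2}3 .$$

By the chain rule and Lemma 5.2,

$$\mathrm{KL}(P_0\|P_1)\le\tfrac43\varepsilon^2\,\mathbb E_0D\le3\kappa^2. \tag{8}$$

*The regret.* Under the actual adversary, define

$$Z=\sum_{t\text{ charged}}f_t(y_t)+\sum_{t\text{ attack}}\big(f_t(y_t)-f_t(u^*)\big),\qquad \bar Z=\sum_{t\text{ charged}}f_t(x_t)+\tfrac23\varepsilon D.$$

The terms of $Z$ lie in $[-2,2]$, and $\bar Z$ is the sum of their conditional means. We have $\bar Z\ge0$ always. On $\mathcal E$ we have $\bar Z\ge\Gamma$, by (5) and the choice of $r$.

Compare the player with the target, or with any vertex if there is no target. That vertex loses at most $r\ell$ in the charged rounds, and constant losses cancel. Hence

$$R_T\ge Z-2\Gamma/\ell^2. \tag{9}$$

For (a), Pinsker's inequality with (7) and (8) gives $P_1(\mathcal E)\ge1/(4\ell)$. Therefore

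$$\mathbb ER_T\ge\frac\Gamma{4\ell}-\frac{2\Gamma}{\ell^2}\ge\frac\Gamma{8\ell}\ge\frac{c\sqrt{VT}}{\log^5n}.$$

For (b), data processing gives $P_0(\mathcal E)\log(1/P_1(\mathcal E))\le3\kappa^2+\log2$. Since $2^\ell\le4n$,

$$P_1(\mathcal E)\ge\frac{\sqrt\delta}{16n^2}\ge2\delta.$$

By Lemma A.2, $Z\ge\bar Z-\sqrt{8T\log(1/\delta)}$ except with probability $\delta$. Here $\Gamma\ge c\sqrt{VT\log(1/\delta)}/\log^3n$, and $V\ge n$, so this deviation is at most $\Gamma/4$. By (9), $R_T\ge\Gamma/2$ with probability at least $\delta$. ∎

### 5.3 The variance upper bound

**Proof of Proposition 4.2.** Normalize so that $x=0$ and $\Sigma_q=I$. Lemma 2.1 gives a distribution $w$ with mean $0$ and $\Sigma_w\succeq I/2$, on atoms $u_1,\dots,u_m$ with $m\le Cn$. If it has too many atoms, apply Lemma 2.2. This proves the bound $C(n+n^2/(s+1))$.

It remains to prove the second bound, for which we may take $s=0$.

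*Step 1: classes of equal weight.* Set aside the atoms with $w_j<1/(4Hm)$. They contribute at most $I/4$ to $\Sigma_w$. Round each remaining weight down to a power of two, $\omega_j$. Then

$$\Sigma_0:=\sum_j\omega_ju_ju_j^\top\succeq I/8.$$

The remaining indices fall into $L\le C\log(nH)$ *classes* of equal $\omega_j$. Let $W$ have columns $W_j=\sqrt{\omega_j}\,\Sigma_0^{-1/2}u_j$, so that $WW^\top=I$.

Call a family of nonzero nonnegative vectors $\alpha_i$ *admissible* if each is supported in one class and

$$\sum_i\|\alpha_i\|_1\,\alpha_i[j]\le1\quad\text{for every }j. \tag{10}$$

Such a family defines a distribution $p$. For $\alpha_i$ in the class of weight $\omega$, put mass $\omega\|\alpha_i\|_1^2$ at the point $\sum_j\alpha_i[j]u_j/\|\alpha_i\|_1$. By (10), these atoms together use at most $\omega_j$ of the mass of $u_j$. Merge all unused mass of $w$ into one further atom. Then $p$ has mean $0$, and

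$$\operatorname{tr}\Sigma_p^{-1}\le8\operatorname{tr}\Big(W\sum_i\alpha_i\alpha_i^\top W^\top\Big)^{-1}. \tag{11}$$

*Step 2: most directions.* Let $\kappa=n^{-1/3}$. As in rank-revealing factorization [13], choose a set $S$ of columns maximizing $\kappa^{-|S|}\det(W_S^\top W_S)$, with the empty determinant equal to $1$. Comparing $S$ with its subsets of size $|S|-1$ shows that each diagonal entry of $(W_S^\top W_S)^{-1}$ is at most $1/\kappa$. Thus

$$\|W_S^+\|_F^2\le n/\kappa.$$

Let $k=n-|S|$. Let the $k$ columns of $\Theta$ be an orthonormal basis of the orthogonal complement of the range of $W_S$, and put $Z=\Theta^\top W$. Comparing $S$ with its supersets of size $|S|+1$ shows that every column of $Z$ has squared norm at most $\kappa$. Since $ZZ^\top=I_k$, we get $k\le\kappa m$. If $k=0$, omit the next step and the vectors it produces.

*Step 3: the remaining directions.* We use a block version of the barycentric spanner [6]. Choose unit vectors $a_1,\dots,a_k$, each supported in one class, to maximize $|\det(ZA)|$, where $A=[a_1,\dots,a_k]$. The maximum is positive. Put $X=(ZA)^{-1}Z$, with rows $X_i$.

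Replacing $a_i$ by $a$ multiplies the determinant by $X_ia$. So the restriction of $X_i$ to any class has norm at most $1$. Since $X_ia_i=1$, its restriction to the class of $a_i$ equals $a_i^\top$. Together with $XA=I$, this shows that $A^\top A=I$.

Consequently, rotating the vectors $a_i$ of one class among themselves gives another maximizer, and it rotates the corresponding rows of $X$ in the same way. Partition the rows and the columns of $X$ by class. The bound on rows, applied to all these maximizers, shows that every block has operator norm at most $1$. Hence

$$\|(ZA)^{-1}\|=\|XZ^\top\|\le L,\qquad\sum_ia_i[j]^2\le\|(ZA)^{-1}Z_j\|^2\le L^2\kappa.$$

Suppose that a class $\mathcal C$ contains $k_{\mathcal C}\ge1$ of the vectors $a_i$. Apply a uniformly random rotation to them, in each such class. A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $z$ in absolute value with probability at most $2e^{-dz^2/2}$. By a union bound over at most $Cn^2$ entries, we may therefore assume that

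$$|a_i[j]|\le h_{\mathcal C}:=C_1L\sqrt{\kappa\log n/k_{\mathcal C}}$$

for all $j$ and all $a_i$ in class $\mathcal C$, where $C_1$ is an absolute constant.

*Step 4: assembling the scheme.* Define $\beta>0$ by $\beta^{-2}=10C_1^2L^2\kappa m\log n$. Take the following vectors:

- $e_j/\sqrt2$, for $j\in S$;
- $\beta(a_i+h_{\mathcal C}\mathbf 1_{\mathcal C})$, for each $a_i$, where $\mathcal C$ is its class;
- $\beta\sqrt{k_{\mathcal C}}\,h_{\mathcal C}\mathbf 1_{\mathcal C}$, for each class with $k_{\mathcal C}\ge1$.

They are nonnegative, and there are at most $n+L$ of them. Discard any that vanish. In (10), the first kind contributes at most $1/2$. The other two contribute at most $5\beta^2k_{\mathcal C}h_{\mathcal C}^2m=1/2$. So the family is admissible.

From $aa^\top\preceq2(a+h)(a+h)^\top+2hh^\top$ we obtain

$$W\sum_i\alpha_i\alpha_i^\top W^\top\succeq\tfrac12BB^\top,\qquad B=[\,W_S,\ \beta WA\,].$$

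The square matrix $B$ has the inverse

$$B^{-1}=\begin{pmatrix}W_S^+\big(I-WA(ZA)^{-1}\Theta^\top\big)\\ \beta^{-1}(ZA)^{-1}\Theta^\top\end{pmatrix}.$$

Therefore

$$\|B^{-1}\|_F^2\le(1+L)^2\,\frac n\kappa+\beta^{-2}kL^2\le CL^4n^{4/3}\log n.$$

By (11), we have a distribution with mean $0$, at most $n+L+1$ atoms, and $\operatorname{tr}\Sigma_p^{-1}\le CL^4n^{4/3}\log n$. Lemma 2.2 reduces it to $n+1$ atoms at the cost of a factor $L+2$. ∎

**Proof of Theorem 3.2.** Every point of $\mathcal K$ has barycentric coordinates in $[-1,1]$ with respect to a simplex of maximal volume. So every affine $\phi$ satisfies $\max_{\mathcal K}\phi^2\le(n+1)^2\,\mathbb E_\nu\phi^2$. Proposition 4.2 therefore applies in each round with $H=(n+1)^2/\gamma$, and it gives

$$\sum_uq_t(u)b_t(u)\le C\eta^2\bar V.$$

Let $\mathbb E_t$ condition on the past and on $f_t$. Put $\mu_t(u)=\eta\big(f_t(u)-f_t(x_t)\big)\in[-1,1]$. Then

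$$\mathbb E_tz_t(u)=\mu_t(u),\qquad \mathbb E_tz_t(u)^2\le\eta^2(u-x_t)^\top\Sigma_{p_t}^{-1}(u-x_t).$$

We suppress the argument $u$. Clipping changes $z_t$ by at most $z_t^2/4$. Treating the cases $b_t<1$ and $b_t=1$ separately, we get

$$|\mathbb E_t\bar z_t-\mu_t|\le2b_t,\qquad\mathbb E_t\bar z_t^2\le b_t,\qquad\mu_t^2\le b_t.$$

Since $e^z\le1+z+z^2$ on $[-1,1]$,

$$\mathbb E_te^{\pm\bar z_t}\le e^{\pm\mu_t+3b_t}. \tag{12}$$

Let $W_t=\sum_uw_t(u)$. We have $|6b_t-\mu_t|\le7$, $(6b_t-\mu_t)^2\le74b_t$ and $|\sum_uq_t(u)\mu_t(u)|\le2\eta\gamma$. So (12) gives

$$\mathbb E_t\frac{W_{t+1}}{W_t}\le\sum_uq_t(u)\,e^{6b_t(u)-\mu_t(u)}\le1+2\eta\gamma+C\eta^2\bar V.$$

By Markov's inequality, with probability at least $1-\delta/3$,

$$\log W_{T+1}\le\eta+C\eta^2\bar VT+\log(3/\delta).$$

By (12) again, $\exp\sum_{\tau\le t}(\bar z_\tau-3b_\tau-\mu_\tau)$ is a supermartingale for each vertex. So with probability at least $1-\delta/3$, every vertex $u$ satisfies

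$$\log w_{T+1}(u)\ge-\log N-\sum_t\mu_t(u)-\log(3N/\delta).$$

Since $w_{T+1}(u)\le W_{T+1}$, on both events

$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le\frac{3\log(3N/\delta)}\eta+1+C\eta\bar VT.$$

Take $\eta=\sqrt{\log(3N/\delta)/(\bar VT)}$. If this exceeds $1/2$, the theorem already follows from $R_T\le2T$. Finally, Lemma A.2 replaces $x_t$ by $y_t$ at a cost of $\sqrt{2T\log(3/\delta)}$, with failure probability $\delta/3$. ∎

## A Concentration Results

Estimates of the following type go back to Szarek [17]. We give a short proof of the form we need.

**Lemma A.1.** *Let $S=FF^\top$, where $F$ is a $d\times(d+s)$ standard Gaussian matrix. If $\theta\ge1$ and $s\theta\le d/2$, then*

$$\Pr(\operatorname{tr}S^{-1}\le\theta)\le\exp\Big(-\frac{d^2}{96\theta^2}\Big).$$

*Proof.* The eigenvalues of $S$ have the density

$$\varrho(\lambda)\propto\prod_i\lambda_i^{(s-1)/2}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$$

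on $(0,\infty)^d$. For $\xi>0$, consider the increasing map

$$\varphi(\lambda)=\frac{\lambda^2}{\lambda+\xi}=\lambda-\xi+\frac{\xi^2}{\lambda+\xi}.$$

It satisfies $e^{-\xi/\lambda}\le\varphi(\lambda)/\lambda\le1$ and $\lambda-\varphi(\lambda)\ge\xi-\xi^2/\lambda$. Also

$$\frac{\varphi(\lambda)-\varphi(\mu)}{\lambda-\mu}=1-\frac{\xi^2}{(\lambda+\xi)(\mu+\xi)}\ge e^{-\xi^2/(\lambda\mu)},$$

and the same bound holds for $\varphi'(\lambda)$ with $\mu=\lambda$. Apply $\varphi$ coordinatewise. On the event $\sum_i1/\lambda_i\le\theta$,

$$\log\frac{\varrho(\varphi(\lambda))\prod_i\varphi'(\lambda_i)}{\varrho(\lambda)}\ge\frac{\xi d}2-\frac{\xi^2\theta}2-\frac{s\xi\theta}2-\xi^2\theta^2\ge\frac{\xi d}4-\frac32\xi^2\theta^2.$$

For $\xi=d/(12\theta^2)$ the right side equals $d^2/(96\theta^2)$. By a change of variables, the numerator of the fraction integrates to at most $1$. The claim follows. ∎

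**Lemma A.2 (Hoeffding–Azuma).** *Let $X_1,\dots,X_T$ be adapted to a filtration $(\mathcal F_t)$, with $|X_t|\le B$. Each of the two quantities $\pm\sum_t\big(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]\big)$ exceeds $B\sqrt{2T\log(1/\delta)}$ with probability at most $\delta$.*
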